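\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\gap}{\mathsf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\menge}[2]{\big\{#1\;\big|\;#2\big\}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
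\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}

\title{\textsf{On the shadows of the Douglas--Rachford and Peaceman--Rachford algorithms for uniformly monotone inclusions without normal solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burachik, Caldwell, Kaya, Moursi and Saurette proved that the shadow sequences of the Douglas--Rachford and Peaceman--Rachford algorithms converge strongly on a possibly inconsistent monotone inclusion, provided that one operator is uniformly monotone with a supercoercive modulus and that a normal solution exists. We show that the normal problem need only be \emph{approximately} solvable. This is the case, for instance, when its Minty variational inequality has at most one solution. Neither operator has to be a subdifferential. In finite dimension the shadows then converge, and they converge strongly in every Hilbert space when one operator is Lipschitz modulo a finite-dimensional subspace. The proof rests on a Tauberian theorem for unbounded nonexpansive sequences. Without any condition on the dimension, the shadows converge in mean square and the error of the $n$th shadow is $o(\ln n)$. An example shows that this bound is optimal.
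\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space, and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
We write $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. An operator $C$ is \emph{uniformly monotone} with modulus $\phi\colon\RR_+\to[0,+\infty]$ if $\phi$ is increasing, is zero only at $0$, and $\scal{x-y}{x^*-y^*}\ge\phi(\norm{x-y})$ for all $(x,x^*),(y,y^*)\in\gra C$. A standard approach to the problem
\begin{equation}\tag{P}\label{P}
\text{find $x\in X$ with $0\in Ax+Bx$}
\end{equation}
is to choose $\lambda\in\left]0,1\right]$ and $z_0\in X$, to iterate
\begin{equation}
T_\lambda=(1-\lambda)\Id+\lambda R_BR_A,
\end{equation}
and to observe the \emph{shadow sequence} $(J_AT_\lambda^nz_0)_{n\in\NN}$. This is the (relaxed) Douglas--Rachford algorithm if $\lambda<1$ and the Peaceman--Rachford algorithm if $\lambda=1$; see \cite{LM}. When \eqref{P} is solvable, the Douglas--Rachford shadows converge weakly to a solution \cite{Svaiter}.

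To treat the inconsistent case, Bauschke, Hare and Moursi \cite{BHM} introduced the \emph{normal problem}. The set $\cran(\Id-T_{1/2})$ is convex, and its element $\gap$ of least norm is the \emph{minimal displacement vector}. The set of \emph{normal solutions} is
\begin{equation}
\boxed{Z=\zer S,\quad\text{where}\quad S=-\gap+A+B(\cdot-\gap).}
\end{equation}
Our starting point is a theorem of Burachik, Caldwell, Kaya, Moursi and Saurette.

\begin{fact}[{\cite[Theorems~4.2 and~4.3]{BCKMS}}]\label{f:source}
Assume that $Z\ne\varnothing$ and that some $C\in\{A,B\}$ is uniformly monotone with a supercoercive modulus, where $C=A$ if $\lambda=1$. Then $Z=\{\overline x\}$ and $J_AT_\lambda^nz_0\to\overline x$. If $\lambda<1$, then also $J_BR_AT_\lambda^nz_0\to\overline x-\gap$.
\end{fact}

The hypothesis $Z\neq\varnothing$ is restrictive. When $\gap\ne0$, the sets $\dom A$ and $\gap+\dom B$ at best touch, so interiority conditions cannot supply a zero of $S$. For the two disjoint discs of \cite[Example~4.5]{BCKMS}, a normal solution exists for exactly one value of a real parameter.

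The weak convergence theorem of Bauschke and Moursi \cite{BM} for two subdifferentials also assumes $Z\ne\varnothing$. Ryu, Liu and Yin \cite{RLY} do without it in convex minimization, but they analyze function values, which general operators do not have. Liu, Moursi and Vanderwerff \cite{LMV} studied uniformly monotone operators without assuming supercoercivity. Moudafi and Th\'era \cite{MT} proved ergodic convergence of other splitting schemes to zeros of the extended sum of Revalski and Th\'era \cite{RT}. We know of no general convergence theorem for the shadows of two monotone operators when $Z=\varnothing$.

\emph{This paper aims to determine how much of Fact~\ref{f:source} survives when no normal solution exists, for operators that need not be subdifferentials.}

For $\eps\ge0$, the \emph{enlargement} \cite{BIS} of a maximally monotone operator $C$ is
\[
C^\eps a=\menge{a^*\in X}{\scal{x-a}{x^*-a^*}\ge-\eps\ \text{ for all }(x,x^*)\in\gra C}.
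\]
Put $S_\eps=-\gap+A^\eps+B^\eps(\cdot-\gap)$ and $Z_\eps=\zer S_\eps$. The sets $Z_\eps$ increase with $\eps$, and $Z_0=Z$. We replace $Z\ne\varnothing$ by \emph{approximate solvability}:
\begin{equation}\tag{AS}\label{AS}
Z_\eps\ne\varnothing\quad\text{for every }\eps>0.
\end{equation}
The dimension enters through the following condition: there are $D\in\{A,B\}$, a finite-dimensional subspace $F$ and $\beta\ge0$ such that
\begin{equation}\tag{F}\label{F}
\norm{P_{F^\perp}(x^*-y^*)}\le\beta(1+\norm{x-y})\quad\text{for all }(x,x^*),(y,y^*)\in\gra D.
\end{equation}
It holds automatically if $\dim X<\infty$. It also holds in any Hilbert space if one operator is the normal cone operator of a finite intersection of closed halfspaces.

Suppose that one of $A,B$ is uniformly monotone, with any modulus. When $\lambda=1$, ``shadow'' refers to the shadow associated with that operator. We prove the following.

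\begin{enumerate}
\item[(C1)] Under \eqref{AS} and \eqref{F}, the shadows converge strongly (Theorem~\ref{t:main}). The same theorem contains Fact~\ref{f:source}.
\item[(C2)] Under \eqref{F}, the shadows are bounded whenever the distance between the domains is attained. They converge whenever the Minty form of the normal problem has at most one solution (Corollary~\ref{c:minty}). Thus uniqueness can replace existence.
\item[(C3)] Under \eqref{AS} alone, the shadows converge in mean square and their error is $o(\ln n)$ (Theorem~\ref{t:main}). This bound is optimal, so \eqref{F} cannot be dropped from (C1) (Example~\ref{ex:log}). Nor can \eqref{AS} be replaced by feasibility (Example~\ref{ex:plane}).
\item[(C4)] For mixed variational inequalities, attainment of the distance between the domains already implies \eqref{AS} (Theorem~\ref{t:vi}).
\end{enumerate}

The main difficulty is to pass from averages to individual shadows. Halving the averaging window repeatedly takes about $\ln n$ steps, and each step has a small fixed cost. Theorem~\ref{t:tauber} shows that in dimension $d$ one can choose the windows so that $2d+2$ steps suffice. A similar contrast between finite and infinite dimension occurs for the last iterate of the subgradient method \cite{BCCP}.

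\subsection*{Organization and notation}
Section~\ref{s:aux} collects auxiliary results, and Section~\ref{s:tauber} proves the Tauberian theorem. Section~\ref{s:static} gives criteria for \eqref{AS}. The main theorem and the limiting examples are in Section~\ref{s:dyn}. Section~\ref{s:vi} treats variational inequalities, and Section~\ref{s:conc} concludes. We put $\NN=\{0,1,\dots\}$. Unexplained notation and standard facts, such as Minty's theorem, are as in \cite{BC}.

\section{Auxiliary results}\label{s:aux}

\subsection{Uniform monotonicity and enlargements}

\begin{fact}\label{f:known}
Let $C$ be maximally monotone.
\begin{enumerate}
\item {\rm\cite{BSS}} Let $(a,a^*)=\sum_it_i(a_i,a_i^*)$ be a convex combination of points of $\gra C$. Then $\eps=\sum_it_i\scal{a_i-a}{a_i^*-a^*}\ge0$ and $a^*\in C^\eps a$.
\item {\rm\cite[Theorem~4.5]{LMV}} If $C$ is uniformly monotone, then $C$ is surjective and has exactly one zero.
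\item {\rm\cite{HP}} If $f,g$ are proper, lower semicontinuous and convex, and $a\in\dom f\cap\dom g$, then $\partial(f+g)(a)=\bigcap_{\eps>0}\overline{\partial_\eps f(a)+\partial_\eps g(a)}$.
\item {\rm\cite{BBR}} If $\lambda<1$, then $T_\lambda^nz_0-T_\lambda^{n+1}z_0\to2\lambda\gap$.
\end{enumerate}
\end{fact}

\begin{definition}
A pair $(\delta,\mu)$ with $\delta\ge0$ and $\mu>0$ is \emph{admissible} for $C$ if
\begin{equation}\label{e:adm}
\scal{x-y}{x^*-y^*}\ge\mu(\norm{x-y}^2-\delta^2)\quad\text{for all }(x,x^*),(y,y^*)\in\gra C.
\end{equation}
We denote by $\rho_C(\eps)$ the infimum of $\sqrt{\delta^2+\eps/\mu}$ over all admissible pairs.
\end{definition}

For example, $\rho_C(\eps)\le\sqrt{\eps/\mu}$ if $C$ is $\mu$-strongly monotone. Item (i) below adapts the subdivision argument given for convex domains in \cite[Proposition~4.1]{LMV}.

\begin{lemma}\label{l:um}
Let $C$ be maximally monotone and uniformly monotone.
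\begin{enumerate}
\item For each $\delta>0$, the pair $(\delta,\mu)$ is admissible for all small $\mu>0$. Hence $\rho_C$ is finite and $\rho_C(\eps)\to0$ as $\eps\downarrow0$.
\item If $(\delta,\mu)$ is admissible, $a^*\in C^\eta a$ and $(x,x^*)\in\gra C$, then
\[
\scal{x-a}{x^*-a^*}\ge\tfrac\mu2\norm{x-a}^2-2\mu\delta^2-2\eta.
\]
\item If $(\delta,\mu)$ is admissible, $a^*\in C^\eta a$ and $r\in X$, then $a^*-r\in C^\eps a$ for $\eps=2\eta+2\mu\delta^2+\norm r^2/(2\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We may assume that the modulus $\phi$ is finite. Inequality \eqref{e:adm} is trivial if $\norm{x-y}<\delta$. Otherwise put $k=\lfloor\norm{x-y}/\delta\rfloor\ge\norm{x-y}/(2\delta)$. Let $\alpha>0$ and $r=y^*-x^*+\alpha(y-x)$. By Minty's theorem,
\[
c(t)=(C+\alpha\Id)^{-1}(x^*+\alpha x+tr),\qquad t\in[0,1],
\]
is a continuous path from $x$ to $y$. For $0\le i<k$, let $t_i$ be the first time at which $\norm{c(t)-x}=i\delta$, and let $t_k=1$. Then $\norm{c(t_{i+1})-c(t_i)}\ge\delta$. Since $\phi$ is also a modulus for $C+\alpha\Id$,
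\[
\scal{y-x}{r}=\sum_{i<k}\scal{c(t_{i+1})-c(t_i)}{r}\ge\sum_{i<k}\frac{\phi(\delta)}{t_{i+1}-t_i}\ge k^2\phi(\delta).
\]
Letting $\alpha\downarrow0$ shows that every $\mu\le\phi(\delta)/(4\delta^2)$ works.

(ii): Translate the graph so that $a=a^*=0$. By Minty's theorem there is $(y,y^*)\in\gra C$ with $y^*+\mu y=x^*/2$. Adding $\scal y{y^*}\ge-\eta$ to \eqref{e:adm} gives
\[
\tfrac12\scal x{x^*}+\mu\delta^2+\eta\ge\mu\big(\norm y^2-\scal{x-y}y+\norm{x-y}^2\big)=\tfrac\mu4\norm x^2+\tfrac{3\mu}4\norm{x-2y}^2.
\]

(iii): Combine (ii) with $\frac\mu2\norm{x-a}^2+\scal{x-a}r\ge-\norm r^2/(2\mu)$.
\end{proof}

\subsection{Nonexpansive sequences with a drift}

\begin{definition}\label{d:seq}
A sequence $(z_n)_{n\in\NN}$ in $X$ is \emph{nonexpansive with drift} $w\in X$ if, for all $s,t,n\in\NN$,
\[
\norm{z_{s+1}-z_{t+1}}\le\norm{z_s-z_t}\quad\text{and}\quad\gamma_n:=\scal{z_n-z_{n+1}-w}{w}\ge0.
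\]
In this case we put $u_n=z_n+nw$, $\Gamma_n=\sum_{k<n}\gamma_k$, and
\begin{align}
E(s,t)&=\norm{z_s-z_t}^2-(t-s)^2\norm w^2=\norm{u_s-u_t}^2+2(t-s)(\Gamma_t-\Gamma_s),\label{e:E}\\
K(s,t)&=E(s,t)-E(s+1,t+1),\\
\kappa_n(h,H)&=\frac1{hH}\sum_{s=n}^{n+h-1}\ \sum_{t=n}^{n+H-1}K(s,t)\qquad(1\le h\le H).
\end{align}
\end{definition}

The second equality in \eqref{e:E} holds because $\scal{u_s-u_t}w=\Gamma_t-\Gamma_s$. Both terms on its right are nonnegative. Also $K\ge0$, so $E(t,t+h)$ is nonincreasing in $t$. We use these facts without further mention.

\begin{lemma}\label{l:jump}
Let $1\le h\le H$, and assume that $E(n,n+j)\le\omega$ for $0\le j\le H$.
\begin{enumerate}
\item $\kappa_n(h,H)\le2\omega/h$.
\item If also $E(n,n+h)\le\omega h^2/H^2$, then $\kappa_n(h,H)\le10\omega/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every pair in the sum defining $\kappa_n(h,H)$ satisfies $n\le\min\{s,t\}<n+h$ and $|s-t|<H$. Telescoping along diagonals gives
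\[
\kappa_n(h,H)\le\frac2{hH}\sum_{j=1}^{H-1}\Delta_j,\qquad\Delta_j=E(n,n+j)-E(n+h,n+h+j).
\]
(i): Use $\Delta_j\le\omega$.

(ii): Put $p=u_{n+j}-u_n$ and $q=u_{n+h+j}-u_{n+h}$. Then $\norm p\le\sqrt\omega$ and $\norm{p-q}\le2\sqrt{E(n,n+h)}$. By \eqref{e:E},
\[
\Delta_j\le\norm p^2-\norm q^2+2j(\Gamma_{n+h}-\Gamma_n)\le2\norm p\norm{p-q}+\frac HhE(n,n+h)\le\frac{5\omega h}H.\qedhere
\]
\end{proof}

\section{A Tauberian theorem}\label{s:tauber}

The proof below first selects a time at which the sequence moves almost isometrically, in the manner of F.~Riesz's rising sun lemma. At that time, mean velocities over well-separated time scales are almost orthogonal. The dimension therefore limits the number of scales that matter.

\begin{theorem}\label{t:tauber}
For every $d\in\NN$ there is a constant $M_d$ with the following property. Let $(z_n)_{n\in\NN}$ be nonexpansive with a drift, let $F$ be a subspace of dimension at most $d$, and put $Q=P_{F^\perp}$. Let $2\le\ell\le N$ be integers such that, whenever $s\le t$,
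\begin{align}
E(s,t)&\le\ell+(t-s)+(t-s)^2/N,\label{e:H1}\\
\norm{Q(u_s-u_t)}^2&\le\ell\,(1+K(s,t)).\label{e:H2}
\end{align}
Then there are integers $\ell=h_0\le h_1\le\dots\le h_k=N$ with $k\le2d+2$ such that
\[
\kappa_N(h_{i-1},h_i)\le M_d\qquad(1\le i\le k).
\]
\end{theorem}

\begin{proof}
The symbol $\lesssim$ hides an absolute constant, and $\lesssim_d$ hides a constant that depends only on $d$. A \emph{scale} is an integer in $[\ell,N]$.

\medskip\noindent\textsc{Step 1: a good initial time.} Put
\[
\nu_j=\frac1{(j+\ell)^2(1+j/N)^2},\qquad V(t)=1+\sum_{j\ge1}\nu_jE(t,t+j),\qquad\Psi(t)=\frac1{V(t)}+\Gamma_t-\frac{3t}N.
\]
The function $V$ is finite by \eqref{e:H1}, nonincreasing, and at least $1$. For $t\ge N$ we have $\Gamma_t\le E(0,t)/(2t)\le1+t/(2N)$, so $\Psi(t)<0<\Psi(0)$. Hence $\Psi$ attains its maximum over $\NN$ at some $t_0<N$.

Deleting the first $t_0$ terms and translating the sequence only reindexes $E$, $K$, $\gamma$ and $V$, and it preserves \eqref{e:H1}--\eqref{e:H2}. Until Step~5 we may therefore assume that $t_0=0$ and $u_0=0$. Put
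\[
\sigma=\frac{V(0)^2}N\ge\frac1N,\qquad g_s=V(s)-V(s+1)=\sum_{j\ge1}\nu_jK(s,s+j).
\]
The inequality $\Psi(k)\le\Psi(0)$ says that the nonnegative numbers $\Gamma_k$ and $1/V(k)-1/V(0)$ have sum at most $3k/N$. Consequently,
\begin{equation}\label{e:good}
\Gamma_k\le\frac{3k}N\quad\text{and}\quad\sum_{s<k}g_s=V(0)-V(k)\le3\sigma k\qquad(k\in\NN).
\end{equation}
By summation by parts, every nonnegative, nonincreasing, summable sequence $(\alpha_s)$ satisfies
\begin{equation}\label{e:max}
\sum_s\alpha_s(g_s+\gamma_s)\le6\sigma\sum_s\alpha_s.
\end{equation}

\medskip\noindent\textsc{Step 2: Abel means.} For a scale $H$, consider the probability weights
\[
\pi_H(s)=\frac2{H+1}\Big(\frac{H-1}{H+1}\Big)^s\qquad(s\in\NN).
\]
They have mean $(H-1)/2$. They satisfy $\pi_H(s)\le\frac2He^{-s/H}$ for all $s$, and $\pi_H(s)\gtrsim1/H$ for $s<H$. Since $\ell\le H\le N$, we have $1/\nu_j\le H^2(1+j/H)^4$, and so
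\begin{equation}\label{e:pinu}
\pi_H(s+j)\le\pi_H(j)\lesssim H\nu_j\qquad(s\ge0,\ j\ge1).
\end{equation}
Put $e_s=u_{s+1}-u_s$ and $m_s=u_{s+1}+u_s$, and define
\[
p_H=\sum_s\pi_H(s)e_s,\qquad c_H=\sum_s\pi_H(s)\scal{e_s}{m_s}.
\]
All series in this step converge absolutely, by \eqref{e:H1}. We have $u_{s+1}=\sum_{k\le s}e_k$, $\norm{u_{s+1}}^2=\sum_{k\le s}\scal{e_k}{m_k}$ and $\sum_{s\ge k}\pi_H(s)=\frac{H+1}2\pi_H(k)$. Exchanging sums gives
\begin{equation}\label{e:abel}
\sum_s\pi_H(s)u_s=\tfrac{H-1}2p_H,\qquad\sum_s\pi_H(s)m_s=Hp_H,\qquad\sum_s\pi_H(s)\norm{u_{s+1}}^2=\tfrac{H+1}2c_H.
\end{equation}
The last identity and \eqref{e:H1} show that $0\le c_H\lesssim1$. We claim that, for all scales $h\le H$,
\begin{align}
E(0,H)&\lesssim H(c_H+\sigma H),\label{e:a}\\
H\norm{Qp_H}^2&\lesssim\ell/H+\sigma H,\label{e:b}\\
\big|c_h+c_H-(h+H)\scal{p_h}{p_H}\big|&\lesssim\sigma H.\label{e:c}
\end{align}

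To prove \eqref{e:a}, let $1\le j\le H$. By \eqref{e:good},
\[
\norm{u_H-u_j}^2\le E(j,H)\le E(0,H-j)\le\norm{u_{H-j}}^2+6H^2/N.
\]
Hence $E(0,H)\le2\norm{u_j}^2+2\norm{u_{H-j}}^2+18H^2/N$. Average over $j$, and note that $\frac1H\sum_{j=0}^H\norm{u_j}^2\lesssim Hc_H$ by \eqref{e:abel}.

To prove \eqref{e:b}, use in turn \eqref{e:abel} with Jensen's inequality, \eqref{e:H2} with \eqref{e:pinu}, and \eqref{e:good}:
\[
H^2\norm{Qp_H}^2\lesssim\sum_s\pi_H(s)\norm{Qu_s}^2\lesssim\ell(1+Hg_0)\lesssim\ell+\sigma H^2.
\]

To prove \eqref{e:c}, note that by \eqref{e:abel} the expression inside the absolute value equals
\[
\sum_{s,t}\pi_h(s)\pi_H(t)\scal{e_s-e_t}{m_s-m_t}.
\]
Moreover, by \eqref{e:E},
\[
\scal{e_s-e_t}{m_s-m_t}=\norm{u_{s+1}-u_{t+1}}^2-\norm{u_s-u_t}^2=-K(s,t)+2(t-s)(\gamma_s-\gamma_t).
\]
By \eqref{e:pinu} and \eqref{e:max},
\[
\sum_{s<t}\pi_h(s)\pi_H(t)K(s,t)\lesssim H\sum_s\pi_h(s)g_s\lesssim\sigma H.
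\]
The sum over $s>t$ is likewise $\lesssim\sigma h$. Again by \eqref{e:max},
\[
\sum_{s,t}\pi_h(s)\pi_H(t)|t-s|\gamma_s\le\sum_s(s+H)\pi_h(s)\gamma_s\lesssim\frac Hh\sum_se^{-s/(2h)}\gamma_s\lesssim\sigma H.
\]
The corresponding sum with $\gamma_t$ is at most $\sum_t(t+H)\pi_H(t)\gamma_t\lesssim\sigma H$. This proves \eqref{e:c}.

\medskip\noindent\textsc{Step 3: at most $d$ scales matter.} Let $L>1$, and put $\tau(h,H)=\min\{h/H,H/h\}$. Call a scale $H$ \emph{active} if
\[
c_H\ge L(\ell/H+\sigma H).
\]
Call two active scales $h,H$ \emph{separated} if
\[
\min\{c_h,c_H\}\ge L\,\tau(h,H)\max\{c_h,c_H\}.
\]
No scale is separated from itself. For active $H$, put $f_H=\sqrt{H/c_H}\,p_H$. By \eqref{e:c} with $h=H$, and by \eqref{e:b},
\[
\big|1-\norm{f_H}^2\big|\lesssim1/L,\qquad\norm{Qf_H}^2\lesssim1/L.
\]
If $h<H$ are active and separated, then \eqref{e:c} gives
\[
|\scal{f_h}{f_H}|\lesssim\sqrt{\frac h{Hc_hc_H}}\,\big(\max\{c_h,c_H\}+\sigma H\big)\le\frac1{\sqrt L}+\frac1L.
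\]
Thus, for a family of pairwise separated active scales, the Gram matrix of the vectors $P_Ff_H$ differs from the identity by $\lesssim L^{-1/2}$ in each entry. Fix $L$, depending only on $d$, so that these differences are less than $1/(d+1)$. Any $d+1$ of the vectors would then be linearly independent in $F$. Hence such a family has at most $d$ members.

Choose $H_1,H_2,\dots$ successively: $H_i$ maximizes $c_H$ among the active scales that are separated from all of $H_1,\dots,H_{i-1}$. The process stops after $m\le d$ choices, possibly with $m=0$. Put
\[
\mathcal H=\{\ell,H_1,\dots,H_m,N\},\qquad\overline\tau(h)=\max_{H\in\mathcal H}\tau(h,H).
\]
If $h$ is active, let $i$ be the first index for which $h$ is not separated from $H_i$. Then $h$ was a candidate when $H_i$ was chosen, so $c_h\le c_{H_i}$. Therefore $c_h<L\tau(h,H_i)c_{H_i}\lesssim_d\overline\tau(h)$. If $h$ is not active, then $c_h<L(\tau(h,\ell)+\sigma h)$. In both cases, \eqref{e:a} yields
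\begin{equation}\label{e:tent}
E(0,h)\lesssim_dh\,(\overline\tau(h)+\sigma h)\quad\text{for every scale }h.
\end{equation}

\medskip\noindent\textsc{Step 4: a bound for $\sigma$.} By \eqref{e:H1}, the terms with $j<\ell$ contribute at most $3$ to $V(0)$, and so do the terms with $j>N$. For a scale $j$ we have $\nu_j\le j^{-2}$ and $E(0,j)\le3j$. Together with \eqref{e:tent}, this gives
\[
\nu_jE(0,j)\lesssim_d\frac{\overline\tau(j)+\min\{1,\sigma j\}}j\le\frac{\overline\tau(j)+(\sigma j)^{1/4}}j.
\]
Now $\sum_{j\ge1}\tau(j,H)/j\le2$ for each of the at most $d+2$ elements $H$ of $\mathcal H$, and
\[
\sum_{j=1}^N\frac{(\sigma j)^{1/4}}j\le4(\sigma N)^{1/4}=4\sqrt{V(0)}.
\]
Hence $V(0)\lesssim_d1+\sqrt{V(0)}$, which forces $V(0)\lesssim_d1$. So $\sigma h\lesssim_dh/N\le\overline\tau(h)$, and \eqref{e:tent} becomes $E(0,h)\lesssim_dh\overline\tau(h)$.

\medskip\noindent\textsc{Step 5: the chain.} Return to the original indices. Since $t_0<N$, Step~4 and \eqref{e:H1} provide $M\ge3$, depending only on $d$, such that
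\[
E(N,N+h)\le Mh\overline\tau(h)\quad(\ell\le h\le N),\qquad E(N,N+j)\le M\ell\quad(0\le j<\ell).
\]
Let $H<H'$ be consecutive elements of $\mathcal H$, and put $G=\lceil\sqrt{HH'}\,\rceil\in[H,H']$. The function $h\mapsto h\overline\tau(h)$ is nondecreasing, and on $[H,H']$ it equals $\max\{H,h^2/H'\}$. Its value at $G$ is $G^2/H'\le4H$, and its value at $H'$ is $H'$. Lemma~\ref{l:jump}(i) with $\omega=4MH$ and Lemma~\ref{l:jump}(ii) with $\omega=MH'$ now give
\[
\kappa_N(H,G)\le8M,\qquad\kappa_N(G,H')\le10M.
\]
There are at most $d+1$ consecutive pairs. So the elements of $\mathcal H$ and the points $G$ form the required chain, with $M_d=10M$.
\end{proof}

\section{Approximate normal solutions}\label{s:static}

From here on,
\begin{equation}
\boxed{\text{$C\in\{A,B\}$ is uniformly monotone, and $\rho=\rho_C$.}}
\end{equation}
The solution set of the Minty form of the normal problem is
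\begin{equation}
W=\menge{x\in X}{\scal{a-x}r\ge0\ \text{ for all }(a,r)\in\gra S}.
\end{equation}

\begin{remark}\label{r:gap}
The operator $C$ is surjective by Fact~\ref{f:known}(ii), and it is $3^*$ monotone by Lemma~\ref{l:um}(iii). These two properties imply $\cran(\Id-T_{1/2})=\overline{\dom A-\dom B}$; see \cite[Fact~4.4]{BCKMS}. Thus $\gap\in\dom A-\dom B$ means that the distance between the two domains is attained.
\end{remark}

\begin{proposition}\label{p:AS}
The following statements are true.
\begin{enumerate}
\item If $\gap\in\dom A-\dom B$, then $Z_\eps\ne\varnothing$ for some $\eps>0$.
\item For each $\eps>0$ there is $\eta>0$ such that $r\in S_\eta a$ and $\norm r\le\eta$ imply $a\in Z_\eps$. In particular, $0\in\cran S$ implies \eqref{AS}.
\item If $W$ has at most one element, then \eqref{AS} holds.
\item $\bigcap_{\eps>0}\overline{Z_\eps}\subseteq W$.
\end{enumerate}
\end{proposition}

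\begin{proof}
(i)\&(ii): Let $(\delta,\mu)$ be admissible for $C$, and let $r\in S_\eta a$. Subtract $r$ from the summand that comes from $C$. Lemma~\ref{l:um}(iii) shows that $a\in Z_\eps$ for all $\eps\ge2\eta+2\mu\delta^2+\norm r^2/(2\mu)$. For (i), take $\eta=0$ and any $(a,r)\in\gra S$. For (ii), take $\delta=1$, then $\mu$ small, and then $\eta$ small.

(iii): Since $W\ne X$, there is $(a_0,r_0)\in\gra S$. An admissible pair $(\delta,\mu)$ for $C$ is admissible for $S$, so
\begin{equation}\label{e:coer}
\scal{a-a_0}{r-r_0}\ge\mu(\norm{a-a_0}^2-\delta^2)\quad\text{for all }(a,r)\in\gra S.
\end{equation}
The convex function $\psi(x)=\sup_{(a,r)\in\gra S}\scal{x-a}r$ satisfies $W=\{\psi\le0\}$. By \eqref{e:coer}, $0\le\psi(a_0)<+\infty$. If $\psi(x)<0$ for some $x$, then $x\ne a_0$ and $W$ contains a nondegenerate piece of the segment $[x,a_0]$. Hence $\psi\ge0$ on $X$.

We claim that $(0,0)$ lies in the closed convex hull of
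\[
\menge{(r,\scal ar+t)}{(a,r)\in\gra S,\ t\ge0}.
\]
Otherwise, strict separation gives $x\in X$ and $\alpha\ge0$ such that $\alpha\scal ar-\scal xr\ge1$ on $\gra S$. For $t>\psi(a_0)$ we would then have
\[
(1+t\alpha)\,\psi\Big(\frac{a_0+tx}{1+t\alpha}\Big)\le\psi(a_0)-t<0,
\]
a contradiction.

So there are convex combinations $(\overline a_n,\overline r_n,\beta_n)$ of triples $(a,r,\scal ar)$, with $(a,r)\in\gra S$, such that $\overline r_n\to0$ and $\limsup\beta_n\le0$. Averaging \eqref{e:coer} gives
\[
\mu(\norm{\overline a_n-a_0}^2-\delta^2)\le\beta_n-\scal{a_0}{\overline r_n}-\scal{\overline a_n-a_0}{r_0},
\]
so $(\overline a_n)$ is bounded. Apply Fact~\ref{f:known}(i) separately to $A$ and to $B$. The two resulting tolerances are nonnegative, and their sum is $\eta_n=\beta_n-\scal{\overline a_n}{\overline r_n}$. Thus $\overline r_n\in S_{\eta_n}\overline a_n$ and $\eta_n\to0$. Now use (ii).

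(iv): Let $x\in Z_\eps$ and $(a,r)\in\gra S$. Adding the inequalities that define $A^\eps$ and $B^\eps$ gives $\scal{a-x}r\ge-2\eps$. This extends to $x\in\overline{Z_\eps}$. Let $\eps\downarrow0$.
\end{proof}

\section{Dynamic consequences}\label{s:dyn}

Fix $\lambda\in\left]0,1\right]$ and $z_0\in X$, and put
\begin{equation}
\boxed{z_n=T_\lambda^nz_0,\quad x_n=J_Az_n,\quad y_n=J_BR_Az_n,\quad
\xi_n=\begin{cases}x_n,&\text{if }C=A;\\y_n+\gap,&\text{otherwise.}\end{cases}}
\end{equation}
The vectors $x_n^*=z_n-x_n\in Ax_n$ and $y_n^*=2x_n-z_n-y_n\in By_n$ satisfy
\begin{equation}\label{e:step}
x_n-y_n=x_n^*+y_n^*=(\Id-T_{1/2})z_n=\tfrac1{2\lambda}(z_n-z_{n+1}).
\end{equation}
The projection inequality for $\gap$ gives $\scal{x_n-y_n-\gap}\gap\ge0$. Hence $(z_n)$ is nonexpansive with drift $w=2\lambda\gap$, and we use the notation of Definition~\ref{d:seq} for it.

\begin{lemma}\label{l:dyn}
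Let $\eps>0$.
\begin{enumerate}
\item $\norm{\xi_s-\xi_t}^2\le\rho(\eps)^2\big(1+K(s,t)/(4\lambda\eps)\big)$ for all $s,t$. Moreover, $\xi_{n+1}-\xi_n\to0$.
\item If $a\in Z_\eps$, then $\limsup\frac1n\sum_{k<n}\norm{\xi_k-a}^2\le6\rho(\eps)^2$.
\item If $Z_\eps\ne\varnothing$, then every sufficiently large integer $\ell$ satisfies
\[
E(t,t+h)\le81\lambda\eps\,(\ell+h+h^2/N)\quad\text{whenever }t\ge N\ge\ell\text{ and }h\ge0.
\]
\item If $a\in Z$, then $\xi_n\to a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\delta,\mu)$ be admissible for $C$. We use a variant of \cite[Lemma~3.6]{BCKMS}. For all $p,p^*,e\in X$, expanding both sides and using $\lambda\le1$ gives
\begin{equation}\label{e:basic}
\norm{p+p^*}^2-\norm{p+p^*-2\lambda e}^2\ge4\lambda\big(\scal p{p^*}+\scal{p-e}{e-p^*}\big).
\end{equation}

(i): Take $p=x_s-x_t$, $p^*=x_s^*-x_t^*$ and $e=p-(y_s-y_t)$. By \eqref{e:step},
\[
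K(s,t)\ge4\lambda\big(\scal{x_s-x_t}{x_s^*-x_t^*}+\scal{y_s-y_t}{y_s^*-y_t^*}\big)\ge4\lambda\mu(\norm{\xi_s-\xi_t}^2-\delta^2).
\]
So $\norm{\xi_s-\xi_t}^2\le(\delta^2+\eps/\mu)(1+K(s,t)/(4\lambda\eps))$, and we take the infimum over $(\delta,\mu)$. Since $\sum_nK(n,n+1)\le E(0,1)$, it follows that $\limsup\norm{\xi_{n+1}-\xi_n}\le\rho(\eps)$. This holds for every $\eps>0$, so the limit is $0$.

For the remaining items, let $a\in Z_\eps$, where we also allow $\eps=0$. Choose $a^*\in A^\eps a$ with $\gap-a^*\in B^\eps(a-\gap)$. Put $b=a+a^*$, $R=\norm{z_0-b}$ and
\[
\Sigma_n=\scal{x_n-a}{x_n^*-a^*}+\scal{y_n-(a-\gap)}{y_n^*-(\gap-a^*)}\ge-2\eps.
\]
With $p=x_n-a$, $p^*=x_n^*-a^*$ and $e=x_n-y_n-\gap$, inequality \eqref{e:basic} reads
\[
\norm{z_n-b}^2-\norm{z_{n+1}+w-b}^2\ge4\lambda\Sigma_n.
\]
Adding $nw$ inside both norms increases the left side by $2n\gamma_n$. Telescoping therefore gives
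\begin{equation}\label{e:energy}
\norm{u_n-b}^2+2\sum_{k<n}k\gamma_k+4\lambda\sum_{k<n}\Sigma_k\le R^2.
\end{equation}

(ii): By Lemma~\ref{l:um}(ii), $\Sigma_k\ge\frac\mu2\norm{\xi_k-a}^2-2\mu\delta^2-3\eps$. By \eqref{e:energy}, the upper limit is at most $4\delta^2+6\eps/\mu$. Take the infimum over $(\delta,\mu)$.

(iii): Let $\ell\ge\max\{1,R^2/(\lambda\eps)\}$, let $h\ge1$, and put $m=\min\{h,N\}$. For $n\le2h$, each of the first two terms in \eqref{e:energy} is at most $\lambda\eps(\ell+16h)$. Since $m\le t$ and $h/m\le1+h/N$,
\begin{align*}
E(t,t+h)\le E(m,m+h)&\le2\norm{u_m-b}^2+2\norm{u_{m+h}-b}^2+\frac{2h}m\sum_{k<m+h}k\gamma_k\\
&\le\lambda\eps(5+h/N)(\ell+16h)\le81\lambda\eps(\ell+h+h^2/N).
\end{align*}

(iv): With $\eps=0$ we have $\Sigma_k\ge\phi(\norm{\xi_k-a})$ for a modulus $\phi$ of $C$, and $\sum_k\Sigma_k<+\infty$ by \eqref{e:energy}.
\end{proof}

\begin{proposition}\label{p:last}
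Let $\eps>0$ and $a\in Z_\eps$.
\begin{enumerate}
\item $\limsup\norm{\xi_n-a}/\ln n\le c\,\rho(\eps)$ for an absolute constant $c$.
\item If \eqref{F} holds, then $\limsup\norm{\xi_n-a}\le c'\rho(\eps)$, where $c'$ depends only on $\dim F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a large integer $\ell\ge2$ as in Lemma~\ref{l:dyn}(iii). For $n\ge2\ell$, put $N=\lfloor n/2\rfloor$ and $\xi_{n,h}=\frac1h\sum_{t=n}^{n+h-1}\xi_t$. By Lemma~\ref{l:dyn}(i)\&(ii) and Jensen's inequality,
\begin{gather}
\xi_n-\xi_{n,\ell}\to0,\qquad\limsup\norm{\xi_{n,N}-a}^2\le18\rho(\eps)^2,\label{e:ends}\\
\norm{\xi_{n,h}-\xi_{n,H}}^2\le\rho(\eps)^2\Big(1+\frac{\kappa_n(h,H)}{4\lambda\eps}\Big)\qquad(1\le h\le H).\label{e:link}
\end{gather}
By \eqref{e:ends}, it remains to bound $\norm{\xi_{n,\ell}-\xi_{n,N}}$.

(i): The integers $h_i=\min\{2^i\ell,N\}$ reach $N$ after at most $\log_2n$ steps. Lemma~\ref{l:dyn}(iii) gives $E(n,n+j)\le243\lambda\eps h_i$ for $j\le h_i$. By Lemma~\ref{l:jump}(i), $\kappa_n(h_{i-1},h_i)\le972\lambda\eps$. Hence \eqref{e:link} yields $\norm{\xi_{n,\ell}-\xi_{n,N}}\le16\rho(\eps)\log_2n$.

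(ii): Put $d=\dim F+1$, and let $Q$ be the projector onto $(F+\RR\gap)^\perp$. By \eqref{e:step}, $(x_n-y_n)$ is bounded, so $(x_n-\xi_n)$ and $(y_n-\xi_n)$ are bounded. We have $z_n=x_n+x_n^*=2x_n-y_n-y_n^*$. Whichever operator satisfies \eqref{F}, there is therefore a constant $\beta'$ such that
\[
\norm{Q(u_s-u_t)}=\norm{Q(z_s-z_t)}\le\beta'(1+\norm{\xi_s-\xi_t})\qquad(s,t\in\NN).
\]
By Lemma~\ref{l:dyn}(i), we can take $\ell$ so large, independently of $n$, that also
\[
\norm{Q(u_s-u_t)}^2\le\ell\,(81\lambda\eps+K(s,t))\qquad(s,t\in\NN).
\]
Since $n-N\ge N$, the sequence $\big(z_{n-N+k}/(9\sqrt{\lambda\eps})\big)_{k\in\NN}$, with drift $w/(9\sqrt{\lambda\eps})$, satisfies \eqref{e:H1} and \eqref{e:H2}. Its $N$th term corresponds to $z_n$. Theorem~\ref{t:tauber} gives a chain from $\ell$ to $N$ with at most $2d+2$ steps and $\kappa_n(h_{i-1},h_i)\le81\lambda\eps M_d$. By \eqref{e:link},
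\[
\norm{\xi_{n,\ell}-\xi_{n,N}}\le(2d+2)\sqrt{1+21M_d}\;\rho(\eps).\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{convergence of the Douglas--Rachford and Peaceman--Rachford shadows}]\label{t:main}
Let one of $A,B$ be uniformly monotone, let $\lambda\in\left]0,1\right]$, and assume \eqref{AS}. Then $\bigcap_{\eps>0}\overline{Z_\eps}=\{\overline x\}$ for some $\overline x\in W$. For every starting point we have:
\begin{enumerate}
\item $\xi_n\to\overline x$ strongly if \eqref{F} holds, in particular if $\dim X<\infty$. The same is true, without \eqref{F}, if $Z\ne\varnothing$.
\item In all cases, $\frac1n\sum_{k<n}\norm{\xi_k-\overline x}^2\to0$ and $\norm{\xi_n-\overline x}=o(\ln n)$.
\item If $\lambda<1$, then {\rm(i)} and {\rm(ii)} hold for both $J_AT_\lambda^nz_0$ and $J_BR_AT_\lambda^nz_0+\gap$ in place of $\xi_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a,a'\in Z_\eps$. Averaging $\norm{a-a'}^2\le2\norm{\xi_k-a}^2+2\norm{\xi_k-a'}^2$ and using Lemma~\ref{l:dyn}(ii) gives $\norm{a-a'}\le5\rho(\eps)$. The sets $\overline{Z_\eps}$ are thus nonempty, closed and nested, and their diameters tend to $0$. So they meet in a single point $\overline x$, and $\norm{a-\overline x}\le5\rho(\eps)$ for all $a\in Z_\eps$. By Proposition~\ref{p:AS}(iv), $\overline x\in W$.

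(i): Under \eqref{F}, Proposition~\ref{p:last}(ii) gives $\limsup\norm{\xi_n-\overline x}\le(c'+5)\rho(\eps)$, where $c'$ does not depend on $\eps$. Let $\eps\downarrow0$. If $Z\neq\varnothing$, then $Z=\{\overline x\}$ and Lemma~\ref{l:dyn}(iv) applies.

(ii): Argue in the same way with Lemma~\ref{l:dyn}(ii) and Proposition~\ref{p:last}(i).

(iii): By Fact~\ref{f:known}(iv) and \eqref{e:step}, $x_n-(y_n+\gap)\to0$.
\end{proof}

Since $Z\ne\varnothing$ implies \eqref{AS}, Theorem~\ref{t:main} contains Fact~\ref{f:source}. The next statement does not mention enlargements.

\begin{corollary}\label{c:minty}
Assume that $\dim X<\infty$ or, more generally, that \eqref{F} holds.
\begin{enumerate}
\item If $\gap\in\dom A-\dom B$, then $(x_n)$ and $(y_n)$ are bounded.
\item If $0\in\cran S$, then $(\xi_n)$ converges strongly to a point of $W$.
\item If $W$ has at most one element, then it has exactly one, and $(\xi_n)$ converges strongly to it.
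\end{enumerate}
\end{corollary}

\begin{proof}
(i): Combine Propositions~\ref{p:AS}(i) and~\ref{p:last}(ii) with the boundedness of $(x_n-y_n)$. (ii)\&(iii): Combine Proposition~\ref{p:AS}(ii)\&(iii) with Theorem~\ref{t:main}.
\end{proof}

Two examples mark the limits of these results. In both, $U$ is a closed linear subspace, $r\in U$, and $A=\Id+N_U-r$. This operator is $1$-strongly monotone, and
\begin{equation}\label{e:JA}
J_Az=\tfrac12(P_Uz+r),\qquad R_Az=r-P_{U^\perp}z.
\end{equation}
We specify $B$ through $R_B$, which may be any nonexpansive self-map of $X$.

\begin{example}[\textbf{feasibility does not suffice}]\label{ex:plane}
Let $X=\RR^2$, $U=\RR\times\{0\}$ and $r=0$. There is a maximally monotone $B$ such that $\gap=0\in\dom A-\dom B$ and, for every $\lambda\in\left]0,1\right]$, the cluster points of $(J_AT_\lambda^n0)$ fill $[-\frac12,\frac12]\times\{0\}$.
\end{example}

\begin{proof}
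Put $\psi(t)=\sin(\operatorname{arsinh}t)$ and $\chi(t)=\sqrt{1+t^2}$. Then $\psi'^2+\chi'^2\le1$ and $\psi(t)^2+\chi(t)^2\le4+t^2$. Hence the assignments
\[
R_B(0,-t)=(\psi(t),\chi(t))\quad(t\in\RR),\qquad R_B(2,0)=(0,0)
\]
are nonexpansive. Extend $R_B$ to $\RR^2$ by Kirszbraun's theorem. Then $(1,0)=J_B(2,0)\in\dom A\cap\dom B$. By \eqref{e:JA}, the iterates $z_n=(\alpha_n,t_n)$ obey
\[
\alpha_{n+1}=(1-\lambda)\alpha_n+\lambda\psi(t_n),\qquad t_{n+1}=t_n+\lambda(\chi(t_n)-t_n).
\]
Thus $t_n\uparrow+\infty$ and $t_{n+1}-t_n\to0$. Moreover,
\[
\alpha_{n+1}-\psi(t_{n+1})=(1-\lambda)(\alpha_n-\psi(t_n))+o(1),
\]
so $\alpha_n-\psi(t_n)\to0$. It follows that $z_{n+1}-z_n\to0$, whence $\gap=0$. Finally, $x_n=(\alpha_n/2,0)$, and the cluster points of $(\psi(t_n))$ fill $[-1,1]$.
\end{proof}

The second example combines Fej\'er's polynomials from the theory of divergent Fourier series \cite{Zygmund} with the ``lurking isometry'' argument of realization theory \cite{AM}.

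\begin{example}[\textbf{the bound $o(\ln n)$ is optimal}]\label{ex:log}
Let $\lambda\in\left]0,1\right]$, and let $0<\eta_n\to0$. There are a separable Hilbert space $X$, data $U$ and $r$ as above, and a maximally monotone linear relation $B$ such that $\gap=0\in\cran S$, so that \eqref{AS} holds, and
\[
\limsup_{n\to\infty}\frac{\norm{J_AT_\lambda^n0}}{\eta_n\ln n}=+\infty.
\]
In particular, the shadows can be unbounded.
\end{example}

\begin{proof}
\textsc{Step 1: a polynomial for each large $n$.} Put $p=\lfloor\lambda n\rfloor$, $q=\lceil\sqrt n\,\rceil+1$ and $m=\lfloor p/q\rfloor$. Define
\[
\varphi(\zeta)=c_0\sum_{0<|k|\le m}\frac{\zeta^{p-kq}}k,\qquad
\theta(\zeta)=\zeta^n\Big(\frac{1+\zeta^n}2\Big)^2+\Big(\frac{1-\zeta^n}2\Big)^2\varphi(\zeta).
\]
The partial sums of $\sum_{k\ge1}\sin(kt)/k$ are uniformly bounded. So we can choose an absolute constant $c_0>0$ for which $|\varphi|\le1$ on the unit circle. Then $|\theta|\le1$ there, and $\theta(1)=1$.

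Let $\Theta_j$ be the sum of the coefficients of $\theta$ in degrees less than $j$. In degrees less than $n$, the polynomial $\theta$ agrees with $\varphi/4$. Hence, for $0\le j\le n$, we have $\Theta_j\ge0$, and $\Theta_j=\frac{c_0}4\sum_{k=1}^m\frac1k$ if $|j-p|<q$. By Chebyshev's inequality, the weights $b_j=\binom nj\lambda^j(1-\lambda)^{n-j}$ give mass at least $3/4$ to the indices with $|j-p|<q$. Since $m\sim\lambda\sqrt n$, there is $c_1>0$ such that
\begin{equation}\label{e:fejer}
\sum_{j=0}^nb_j\Theta_j\ge c_1\ln n\quad\text{for all large }n.
\end{equation}

\textsc{Step 2: realization of $\theta$.} Let $\Lambda$ be the backward shift on the real space $\ell_2(\NN)$, and put $G=\theta(\Lambda)$. By Parseval's identity, $\norm G\le1$. Put $Y=(\Id-G^*G)^{1/2}$. Since $G$ commutes with $\Lambda$ and $\norm{\Lambda f}^2=\norm f^2-f_0^2$,
\begin{equation}\label{e:iso}
f_0^2+\norm{Y\Lambda f}^2=(Gf)_0^2+\norm{Yf}^2\qquad(f\in\ell_2(\NN)).
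\end{equation}
So $(f_0,-Y\Lambda f)\mapsto((Gf)_0,Yf)$ is a well-defined linear isometry on a subspace of $X_n=\RR\times\ell_2(\NN)$. Extend it by continuity, and by $0$ on the orthogonal complement, to a linear nonexpansive map $R_n$ on $X_n$.

Put $\Phi_n(\alpha,y)=R_n(1,-y)$, and let $f^j$ consist of $j$ ones followed by zeros. Since $\Lambda f^{j+1}=f^j$ and $(Gf^j)_0=\Theta_j$, induction gives
\begin{equation}\label{e:orbit}
\Phi_n^j0=(\Theta_j,Yf^j).
\end{equation}
By \eqref{e:iso}, $\norm{Yf^{j+1}}^2-\norm{Yf^j}^2=1-\Theta_{j+1}^2$. This vanishes for large $j$, because $\theta(1)=1$. The nonexpansive map $\Phi_n$ thus has a bounded orbit, and hence a fixed point $\widehat z_n$.

\textsc{Step 3: a direct sum.} Choose an infinite set $I$ of large integers with $\sum_{n\in I}\eta_n<+\infty$. Put
\[
X=\bigoplus_{n\in I}X_n,\quad U=\bigoplus_{n\in I}(\RR\times\{0\}),\quad r=\big((\sqrt{\eta_n},0)\big)_{n\in I},\quad R_B=\bigoplus_{n\in I}R_n.
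\]
By \eqref{e:JA}, $R_BR_A$ acts on $X_n$ as $\sqrt{\eta_n}\,\Phi_n(\cdot/\sqrt{\eta_n})$.

Truncate $r$ and $(\sqrt{\eta_n}\,\widehat z_n)_{n\in I}$ to the same finite set of blocks, and call the results $r'$ and $z'$. Then $z'$ is a fixed point of $R_BR_{A'}$, where $A'=\Id+N_U-r'$. So $A'+B$ has a zero, that is, $r'-r\in\ran(A+B)$. Also $\norm{z'-R_BR_Az'}\le\norm{r'-r}$. Letting $r'\to r$ gives $\gap=0\in\cran S$.

Finally, $R_BR_A$ is affine, so $T_\lambda^n0=\sum_{j=0}^nb_j(R_BR_A)^j0$. For $n\in I$, consider the block $X_n$. By \eqref{e:JA}, \eqref{e:fejer} and \eqref{e:orbit}, $\norm{J_AT_\lambda^n0}\ge\frac{c_1}2\sqrt{\eta_n}\,\ln n$. Since $\eta_n\to0$, the claim follows.
\end{proof}

\section{Application to variational inequalities and optimization}\label{s:vi}

In this section, $f$ and $g$ are proper, lower semicontinuous and convex, $A_0,B_0\colon X\to X$ are monotone and continuous, and
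\begin{equation}
\boxed{(A,B)=(A_0+\partial f,\ B_0+\partial g).}
\end{equation}

\begin{theorem}\label{t:vi}
Assume that one of $A_0,B_0$ is uniformly monotone or that one of $f,g$ is uniformly convex. Let $C$ be the corresponding operator among $A,B$. If $\gap\in\dom f-\dom g$, then \eqref{AS} holds, and the point $\overline x$ of Theorem~\ref{t:main} is the unique solution of
\begin{equation}\label{e:vi}
0\in-\gap+A_0x+B_0(x-\gap)+\partial\big(f+g(\cdot-\gap)\big)(x).
\end{equation}
In particular, $\xi_n\to\overline x$ under \eqref{F}.
\end{theorem}

\begin{proof}
The function $f+g(\cdot-\gap)$ is proper. So the operator in \eqref{e:vi} is maximally monotone by the sum theorem, and it is uniformly monotone. By Fact~\ref{f:known}(ii), it has a unique zero $a$. The subgradient inequalities give
\[
A_0a+\partial_\eta f(a)\subseteq A^\eta a,\qquad B_0(a-\gap)+\partial_\eta g(a-\gap)\subseteq B^\eta(a-\gap).
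\]
By Fact~\ref{f:known}(iii), $0\in\overline{S_\eta a}$ for every $\eta>0$. Proposition~\ref{p:AS}(ii) now shows that $a\in Z_\eps$ for every $\eps>0$. Apply Theorem~\ref{t:main}.
\end{proof}

If $A_0=B_0=0$, then \eqref{e:vi} says that $\overline x$ minimizes $-\scal\cdot\gap+f+g(\cdot-\gap)$. Under \eqref{F}, the hypothesis $Z\ne\varnothing$ of \cite[Theorems~5.3 and~5.4]{BCKMS} can therefore be replaced by $\gap\in\dom f-\dom g$. Theorem~\ref{t:vi} also covers \cite[Example~4.5]{BCKMS} for all values of its parameters. In the next example, the domains alone do not determine the limit.

\begin{example}
In $X=\RR^3$, let $U=\menge\zeta{\zeta_1^2+\zeta_2^2\le1}$ and $V=\menge\zeta{\zeta_1\ge2}$. Put
\[
A_0\zeta=(\zeta_1-\zeta_2-\zeta_3,\ \zeta_1+\zeta_2,\ \zeta_1+\zeta_3),\qquad A=A_0+N_U,\qquad B=N_V.
\]
Then $Z=\varnothing$, yet $J_AT_\lambda^nz_0\to(1,0,-1)$ for all $\lambda\in\left]0,1\right]$ and all $z_0$.
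\end{example}

\begin{proof}
The map $A_0-\Id$ is skew, so $A_0$ is strongly monotone. By Remark~\ref{r:gap}, $\gap=(-1,0,0)$. Hence $U\cap(\gap+V)=\{(1,0)\}\times\RR$. On this line, \eqref{e:vi} says that $(A_0x)_3=0$, so $\overline x=(1,0,-1)$. Convergence follows from Theorem~\ref{t:vi}. Finally, $Z\subseteq\{\overline x\}$, and $S\overline x=\RR\times\{(1,0)\}$ does not contain $0$.
\end{proof}

\section{Conclusion and future work}\label{s:conc}

Under uniform monotonicity, approximate solvability of the normal problem determines a point $\overline x$, and the shadows converge to it in mean square. The whole sequence converges in finite dimension, and more generally under \eqref{F}. In a general Hilbert space, the best possible bound on the individual errors is $o(\ln n)$.

Two questions remain. We have not determined the best dependence on $\dim F$ in Proposition~\ref{p:last}(ii). Nor do we characterize the pairs that violate \eqref{AS} and still have convergent shadows.

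\end{document}
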